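\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\sL}{\mathbf{s}_{\mathrm L}}
\newcommand{\sS}{\mathbf{s}_{\mathrm S}}
\newcommand{\vL}{\mathbf{v}_{\mathrm L}}
\newcommand{\vS}{\mathbf{v}_{\mathrm S}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
Game-based synthesis for stochastic systems often lets the adversary see the current control input. We study how much the optimal guarantee improves when this input is hidden and the controller may randomize. The noise is additive and Gaussian, the control set is compact and convex, and $b$ denotes half the diameter of the adversary's effect on the state, in standard deviations of the noise. For linear dynamics and closed convex safe sets, hiding the input gains nothing if $b\le1$, and it can help for every $b>1$. In these games the optimal satisfaction probabilities with revealed and hidden inputs obey $\sL\ge\sS^{1+b^2}$, and the violation probabilities differ by a factor of at most $2+2b$. Both bounds are independent of the horizon, the dimension, and the control authority. A four-dimensional example shows that, as $b\to\infty$, the exponent is asymptotically exact and the factor has the right order. For general properties the horizon matters. If $b$ and the analogous control parameter $a$ are at most $1/4$, the largest possible gain over $H$ steps has order $\min\{1,a\min(a,b)\sqrt H\}$.
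\end{abstract}

\title[The Cost of Revealing the Control Input]{The Cost of Revealing the Control Input:\\ A Sharp Threshold and Horizon-Free Bounds for Linear Gaussian Games with Convex Safe Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivation.}
Zhong, Lavaei, Zamani, and Caccamo~\cite{ZLZC} synthesize controllers that enforce properties given by deterministic finite automata (DFA) in stochastic games. Their Bellman operators rest on one modeling choice~\cite[Remark 2.2]{ZLZC}: the adversary acts after seeing the current control input. Deterministic controllers then suffice, and each update is a max--min over actions.

A physical adversary, such as the ground vehicle in their quadrotor study, may have no access to that input. A randomized controller could then exceed every guarantee available in their framework, however fine the abstraction. Even a small gain per step might accumulate over a horizon such as their $1200$ steps. This paper bounds the total gain and gives examples that match the bounds.

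{\bf Related Works.}
The information pattern of~\cite{ZLZC} was used for stochastic reachability in~\cite{Kam,Ding}. It is well known that randomization can help against a less informed adversary; see~\cite{NC} for temporal logic objectives. Recent work on the limits of abstraction concerns the size and optimality of the abstract model~\cite{DG,GL}, which is a separate source of loss.

There are two classical reasons for randomization to be useless. The first is concavity of the payoff in the controller's action~\cite{BKS}. Probabilities of staying in convex sets are log-concave under linear Gaussian dynamics~\cite{VO}, but they are generally not concave. The second is Isaacs' condition, under which the order of play is irrelevant in continuous time~\cite{FS}. It does not give equality at a fixed sampling time. Our one-step scalar example is a game of fixed-width estimation of a bounded normal mean, a problem studied in~\cite{ZM}. To our knowledge, no horizon-free comparison of the two information patterns was available for continuous-state safety games.

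Our proofs borrow several ideas. The threshold uses the known log-concavity of Gaussian convolutions of measures with small support; see~\cite{BGMZ}. The power bound combines a coupling in the style of Marton~\cite{Mar} with the Gaussian case of Wang's Harnack inequality~\cite{Wang}. The matching controller increases its variance when it is behind, as in~\cite{McN}, and its error profile is that of oscillating Brownian motion~\cite{KW}. The factor $\sqrt H$ comes from a total-variance argument as in~\cite{AMK}.

{\bf Contributions.}
Let $\sL$ and $\sS$ be the optimal satisfaction probabilities with revealed and hidden inputs, and let $\vL,\vS$ be the corresponding violation probabilities. The parameters $a$ and $b$, defined in~\eqref{eq:ab}, measure the two players' inputs against the Gaussian noise. The control set is compact and convex throughout.
\begin{enumerate}[(i)]
\item For linear dynamics and closed convex safe sets, $\sL=\sS$ whenever $b\le1$. The threshold $1$ is exact.
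\item In the same class, $\sL\ge\sS^{1+b^2}$ and $\vL\le(2+2b)\vS$ for every finite $b$, horizon, and dimension. As $b\to\infty$, the exponent must be at least $(1-o(1))b^2$ and the factor at least $(\frac12-o(1))b$.
\item For arbitrary Borel drifts and properties with $a,b\le1/4$, one has $\sS-\sL\le36\,a\min(a,b)\sqrt H$. A scalar linear plant and a DFA with at most $H+1$ states attain this order until the gain reaches a constant.
\end{enumerate}

{\bf Organization.}
Section~\ref{sec:problem} defines the two values. Section~\ref{sec:convex} treats convex safety, Section~\ref{sec:general} treats general properties, and Section~\ref{sec:case} revisits the quadrotor. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and $\gamma_d$ for the standard Gaussian measure on $\R^d$. The density and distribution function of $\gamma_1$ are $\phi$ and $\Phi$. The set $\mathbf P(\mathcal E)$ of probability measures on a compact set $\mathcal E$ carries the weak topology. Relative entropy is denoted by $\KL$, and logarithms are natural. For a matrix $R$ with pseudoinverse $R^+$, put $\|y\|_R=|R^+y|$ if $y$ is in the image of $R$, and $\|y\|_R=\infty$ otherwise.

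\subsection{Games and Information Patterns}
Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k))+Bu(k)+Dw(k)+R\varsigma(k),\qquad x(0)=x_0\in\R^s.
\end{equation}
Here $f$ is Borel and the $\varsigma(k)$ are independent with law $\gamma_d$. Player~I chooses $u(k)$ in a nonempty compact convex set $U$, and Player~II chooses $w(k)$ in a nonempty compact set $W$. The dynamics in~\cite[Section 4]{ZLZC} have this form. The matrix $R$ need not have full rank. Define
\begin{equation}\label{eq:ab}
a=\tfrac12\sup_{u,u'\in U}\|B(u-u')\|_R,\qquad
b=\tfrac12\sup_{w,w'\in W}\|D(w-w')\|_R .
\end{equation}
We always assume $b<\infty$. In Section~\ref{sec:convex}, $a$ may be infinite.

A \emph{property} with horizon $H\ge1$ is a Borel set $\Omega\subseteq(\R^s)^{H+1}$ of state sequences won by Player~I. This includes both acceptance and rejection by a DFA that reads Borel labels of the output.

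\begin{definition}
\emph{(Strategies and Values)} The past at time $k$ consists of $x(0),\dots,x(k)$ and all inputs before time $k$. A strategy of Player~I draws $u(k)$ from a Borel stochastic kernel given the past. An \emph{uninformed} strategy of Player~II draws $w(k)$ in the same way, conditionally independently of $u(k)$. An \emph{informed} strategy may also use $u(k)$. The \emph{leader value} and the \emph{simultaneous value} are
\[
\sL=\sup_{\rho}\ \inf_{\lambda\text{ informed}}\Prb_{\rho,\lambda}(\Omega),\qquad
\sS=\sup_{\rho}\ \inf_{\lambda\text{ uninformed}}\Prb_{\rho,\lambda}(\Omega),
\]
where $\rho$ ranges over the strategies of Player~I. We put $\vL=1-\sL$ and $\vS=1-\sS$.
\end{definition}

Clearly $\sL\le\sS$. The best possible answers to the robust satisfaction and worst-case violation problems of~\cite{ZLZC} are $\sL$ and $\vL$, respectively.

\begin{problem}
Determine how much larger $\sS$ can be than $\sL$, and how much smaller $\vS$ can be than $\vL$.
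\end{problem}

{\bf Running example.}
Let $H=1$, $x_0=0$, $x(1)=u+w+\varsigma$, and $U=W=[-b,b]$. Player~I wins if $|x(1)|\le\ell$, where $\ell>0$. The winning probability is $\chi(u+w)$, with
\[
\chi(z)=\Phi(z+\ell)-\Phi(z-\ell).
\]
This function is even and strictly decreasing in $|z|$, so $\sL=\chi(b)$.

\section{Convex Safety Properties}\label{sec:convex}

\begin{definition}
\emph{(Convex Safety Game)} The game is a \emph{convex safety game} if $f(x)=Ax$ and $\Omega=K_0\times\dots\times K_H$ with closed convex sets $K_k\subseteq\R^s$.
\end{definition}

This class includes invariance of a convex set and arrival in a convex target at a prescribed time. No stability or controllability is assumed.

\subsection{Horizon-Free Bounds}

\begin{theorem}\label{thm:main}
Every convex safety game has the following properties.
\begin{enumerate}[(i)]
\item If $b\le1$, then $\sL=\sS$.
\item $\sL\ge\sS^{\,1+b^2}$.
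\item $\vL\le\min\{1+b^2,\,2+2b\}\,\vS$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:convex}. The exponent in (ii) does not compound over time because of a one-step inequality, Lemma~\ref{lem:power}. With $p=1/(1+b^2)$, it says that the simultaneous value of the payoff $F^p$ is at most the $p$-th power of the leader value of $F$.

\begin{remark}
Part (i) does not assert a saddle point in pure strategies. In the running example,
\[
\min_w\max_u\chi(u+w)=\chi(0)>\chi(b)\qquad\text{for every } b>0.
\]
When $b\le1$, Player~II can make up for the missing information by randomizing.
\end{remark}

\subsection{Sharpness}

{\bf Running example (continued).}
Let $b>1$, $\ell=(b-1)/2$, and $t=(b-1)/6$. Suppose Player~I chooses $u=\pm t$ with equal probabilities. The winning probability is $\frac12(\chi(w+t)+\chi(w-t))$.

If $|w|\le b-2t$, this exceeds $\chi(b)$ by monotonicity. Otherwise $|w|-t>1+\ell$. Since $\chi''(z)=\int_{z-\ell}^{z+\ell}\phi''>0$ for $z\ge1+\ell$, the winning probability then exceeds $\chi(w)\ge\chi(b)$. By compactness of $W$, we get $\sS>\sL$. Thus Theorem~\ref{thm:main}(i) fails for every $b>1$.

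To match the other bounds, we repeat the scalar game $n$ times and limit the total deviation. The \emph{budget game} has scalar noise, $x_0=0$, $H=n+1$, and dynamics
\begin{equation}\label{eq:budget}
x_1^+=u_1+w+\varsigma,\qquad x_2^+=x_1,\qquad x_3^+=u_2,\qquad x_4^+=x_4+u_2 .
\end{equation}
For a budget $Z>0$, its input sets and safe sets are
\[
U=[-b,b]\times[0,Z],\qquad W=[-b,b],\qquad K_k=\{x:|x_2|\le x_3,\ x_4\le Z\}.
\]
This is a convex safety game with parameter $b$. For $r\ge1$, define
\[
\Psi_r(t)=
\begin{cases}
\frac{2}{1+r}\,\Phi(t),&t\le0,\\[2pt]
1-\frac{2r}{1+r}\,\Phi(-t/r),&t>0.
\end{cases}
\]

\begin{theorem}\label{thm:budget}
Let $b$ be sufficiently large and $|g|\le b^2$. Put $n=\lceil b^{16}\rceil$, $Z=nb-g\sqrt n$, and $r=b-\sqrt b-1$. Then the budget game satisfies
\[
\vL\ge\Phi(g),\qquad \vS\le\Psi_r(g)+O(b^{-2}),
\]
with an absolute implied constant.
\end{theorem}

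The proof is in Appendix~\ref{app:budget}. The choice $g=\sqrt b$ gives $\sL\to0$ and $\sS\to1$, so convexity alone does not limit the gain. Two other choices of $g$ give the following.

\begin{corollary}\label{cor:sharp}
Let $\kappa(b)$ and $\varrho(b)$ be the least constants in $[1,\infty)$ such that $\sL\ge\sS^{\kappa(b)}$ and $\vL\le\varrho(b)\vS$ in all convex safety games with parameter $b$. Both equal $1$ for $b\le1$, and both exceed $1$ for $b>1$. As $b\to\infty$,
\[
\kappa(b)=(1+o(1))\,b^2,\qquad (\tfrac12-o(1))\,b\le\varrho(b)\le2+2b .
\]
\end{corollary}

\section{General Properties}\label{sec:general}

For general properties, an arbitrarily weak adversary can profit from seeing the input, and the profit accumulates. The next theorem gives the rate.

\begin{theorem}\label{thm:general}
Let $0<a,b\le1/4$ and $H\ge1$.
\begin{enumerate}[(i)]
\item For every system~\eqref{eq:sys} with these parameters and every property with horizon $H$,
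\[
\sS-\sL\le36\,a\min(a,b)\sqrt H .
\]
\item Consider $x(k+1)=u(k)+w(k)+\varsigma(k)$ with $x_0=0$, $U=[-a,a]$, and $W=[-b,b]$. There is a DFA with two letters and at most $H+1$ states for which
\[
\sS-\sL\ge c\min\{1,\,a\min(a,b)\sqrt H\},
\]
where $c>0$ is absolute. For fixed $a$ and $b$, such automata can be chosen so that $\sL\to0$ and $\sS\to1$ as $H\to\infty$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:general}.

\begin{remark}
Consider the Euler discretization, with step $\Delta t$, of a diffusion with constant input and noise matrices on a fixed time interval. If both inputs act within the image of the noise matrix, then $a,b=O(\sqrt{\Delta t})$ and $H=O(1/\Delta t)$. Part (i) gives $\sS-\sL=O(\sqrt{\Delta t})$, uniformly over all Borel drifts and properties.
\end{remark}

\section{Case Study}\label{sec:case}

The quadrotor in~\cite[Section 6.2]{ZLZC} is linear and has an interval of control inputs. Its disturbance data are
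\[
D=[\Delta t^2/2;\ \Delta t],\qquad R=0.4\,\Delta t\,I_2,\qquad W=[-0.6,0.6],\qquad \Delta t=0.05 .
\]
Hence $b^2=2.25\,(1+\Delta t^2/4)<2.26$. The property $\psi_1$ keeps the relative position in $[-0.7,0.7]$, so it defines a convex safety game. Theorem~\ref{thm:main} gives
\[
\vS\le\vL\le3.26\,\vS
\]
for every initial state and horizon. If the vehicle's acceleration were limited to $0.39$ in place of $0.6$, we would have $b<1$ and $\vS=\vL$. These statements concern the exact values. A bound computed from a finite abstraction also includes the error of that abstraction.

\section{Conclusions}\label{sec:concl}

In linear Gaussian games with convex control and safe sets, the information pattern of~\cite{ZLZC} costs nothing up to the threshold $b=1$. Beyond it, the cost is bounded in terms of $b$ alone. For general automata the cost can approach $1$ for arbitrarily small $b>0$. We have not determined $\kappa(b)$ at a fixed $b>1$, or the leading constant of $\varrho(b)$. It also remains open which nonlinear drifts admit horizon-free bounds.

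\begin{thebibliography}{99}
\bibitem{ZLZC} B.~Zhong, A.~Lavaei, M.~Zamani, M.~Caccamo, Automata-based controller synthesis for stochastic systems: A game framework via approximate probabilistic relations, arXiv:2104.11803.
\bibitem{Kam} M.~Kamgarpour, J.~Ding, S.~Summers, A.~Abate, J.~Lygeros, C.~Tomlin, Discrete time stochastic hybrid dynamical games: Verification and controller synthesis, Proc. IEEE CDC--ECC, 2011.
\bibitem{Ding} J.~Ding, M.~Kamgarpour, S.~Summers, A.~Abate, J.~Lygeros, C.~Tomlin, A stochastic games framework for verification and control of discrete time stochastic hybrid systems, Automatica 49 (2013).
\bibitem{NC} L.~Niu, A.~Clark, Optimal secure control with linear temporal logic constraints, arXiv:1907.07556.
\bibitem{DG} G.~Delimpaltadakis, G.~Gleizer, An information theory of finite abstractions and their fundamental scalability limits, arXiv:2512.03977.
\bibitem{GL} I.~Gracia, M.~Lahijanian, On the optimality of uncertain MDP abstractions, arXiv:2604.13377.
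\bibitem{BKS} H.~F.~Bohnenblust, S.~Karlin, L.~S.~Shapley, Games with continuous, convex pay-off, in: Contributions to the Theory of Games I, Princeton University Press, 1950.
\bibitem{VO} A.~P.~Vinod, M.~M.~K.~Oishi, Stochastic reachability of a target tube: Theory and computation, Automatica 125 (2021).
\bibitem{FS} W.~H.~Fleming, P.~E.~Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, Indiana Univ. Math. J. 38 (1989).
\bibitem{ZM} M.~Zeytinoglu, M.~Mintz, Optimal fixed size confidence procedures for a restricted parameter space, Ann. Statist. 12 (1984).
\bibitem{BGMZ} J.-B.~Bardet, N.~Gozlan, F.~Malrieu, P.-A.~Zitt, Functional inequalities for Gaussian convolutions of compactly supported measures: Explicit bounds and dimension dependence, Bernoulli 24 (2018).
\bibitem{Mar} K.~Marton, A measure concentration inequality for contracting Markov chains, Geom. Funct. Anal. 6 (1996).
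\bibitem{Wang} F.-Y.~Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, Probab. Theory Related Fields 109 (1997).
\bibitem{McN} J.~M.~McNamara, Optimal control of the diffusion coefficient of a simple diffusion process, Math. Oper. Res. 8 (1983).
\bibitem{KW} J.~Keilson, J.~A.~Wellner, Oscillating Brownian motion, J. Appl. Probab. 15 (1978).
\bibitem{AMK} M.~G.~Azar, R.~Munos, H.~J.~Kappen, Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model, Mach. Learn. 91 (2013).
\bibitem{Pre} A.~Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973).
\bibitem{Ehr} A.~Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand. 53 (1983).
\bibitem{Sion} M.~Sion, On general minimax theorems, Pacific J. Math. 8 (1958).
\bibitem{BS} D.~P.~Bertsekas, S.~E.~Shreve, Stochastic Optimal Control: The Discrete Time Case, Academic Press, 1978.
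\end{thebibliography}

\appendix

\section{Proof of Statements: Section~\ref{sec:convex}}\label{app:convex}

We abbreviate upper and lower semicontinuous by u.s.c.\ and l.s.c. We use three classical theorems.
\begin{itemize}
\item \emph{Pr\'ekopa}~\cite{Pre}. Integrating a log-concave function over some of its variables gives a log-concave function.
\item \emph{Ehrhard}~\cite{Ehr}. Let $C_0,C_1\subseteq\R^d$ be convex, with $\gamma_d(C_i)\ge\Phi(t_i)$ and $t_i\in\R$. Then $\gamma_d((1-\theta)C_0+\theta C_1)\ge\Phi((1-\theta)t_0+\theta t_1)$ for $\theta\in[0,1]$.
\item \emph{Sion}~\cite{Sion}. Consider a real function on a product of two convex sets, one of them compact. If it is u.s.c.\ and quasi-concave in the first variable, and l.s.c.\ and quasi-convex in the second, then its sup--inf equals its inf--sup.
\end{itemize}

\subsection{Reduction to One Step}

Fix $w_0\in W$. Put $e_w=R^+D(w-w_0)$ and $\mathcal E=\{e_w:w\in W\}$. Then $Dw=Dw_0+Re_w$, and $\mathcal E$ is compact with diameter $2b$. For a u.s.c.\ function $F:U\times\R^d\to[0,1]$, define
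\begin{gather*}
G_F(u,e)=\E F(u,e+\varsigma),\qquad e\in\R^d,\\
\mathrm L(F)=\max_{u\in U}\min_{e\in\mathcal E}G_F(u,e),\qquad
\mathrm S(F)=\inf_{\pi\in\mathbf P(\mathcal E)}\max_{u\in U}\int G_F(u,e)\,\pi(de).
\end{gather*}
The function $G_F$ is u.s.c.\ by Fatou's lemma. For each $u$, the function $G_F(u,\cdot)$ is identically $0$, identically $1$, or takes values in $(0,1)$. In the last case the Neyman--Pearson lemma gives
\begin{equation}\label{eq:shift}
|\Phi^{-1}(G_F(u,e))-\Phi^{-1}(G_F(u,e'))|\le|e-e'|.
\end{equation}
In all three cases $G_F$ is $1$-Lipschitz in $e$.

For a function $V$ on $\R^s$, write $V^x(u,y)=V(Ax+Bu+Dw_0+Ry)$. Starting from $V_H=Y_H=\mathbf 1_{K_H}$, define
\begin{equation}\label{eq:dp}
V_k(x)=\mathbf 1_{K_k}(x)\,\mathrm L(V_{k+1}^x),\qquad
Y_k(x)=\mathbf 1_{K_k}(x)\,\mathrm S(Y_{k+1}^x).
\end{equation}
Call a function $V$ \emph{$\Phi$-concave} if the set $\{(x,t):t\in\R,\ \Phi(t)\le V(x)\}$ is convex.

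\begin{lemma}\label{lem:dp}
The functions $V_k$ and $Y_k$ are u.s.c., and $V_k$ is log-concave and $\Phi$-concave. Moreover, $\sL=V_0(x_0)$ and $\sS\le Y_0(x_0)$.
\end{lemma}

\begin{proof}
Upper semicontinuity of bounded functions is preserved by expectations, infima, and maxima over a compact set. For nonnegative functions it is also preserved by multiplication by $\mathbf 1_{K_k}$.

Both concavity properties hold for $V_H$. Suppose they hold for $V=V_{k+1}$. The function $z\mapsto\E V(z+R\varsigma)$ is log-concave by Pr\'ekopa's theorem. It is $\Phi$-concave by Ehrhard's theorem, since
\[
\E V(z+R\varsigma)=\gamma_{d+1}\{(y,t):\Phi(t)\le V(z+Ry)\}
\]
and the sets on the right are sections of one convex set. Both properties are preserved by affine substitution, infima, maximization over the convex set $U$, and multiplication by $\mathbf 1_{K_k}$. Hence they hold for $V_k$.

Player~I has a Borel maximizer in the recursion for $V_k$~\cite[Proposition 7.33]{BS}. By the Lipschitz property in $e$, the minimizations of Player~II can be restricted to fixed countable dense sets of actions or measures. Thus Player~II has Borel choices that are optimal up to any $\varepsilon>0$. These depend on $(x,u)$ in the first recursion and only on $x$ in the second. Taking successive conditional expectations and letting $\varepsilon\to0$ proves the last two claims.
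\end{proof}

\subsection{One-Step Inequalities}

In this subsection $F:U\times\R^d\to[0,1]$ is u.s.c.\ and log-concave.

\begin{lemma}\label{lem:threshold}
If $b\le1$, then $\mathrm S(F)=\mathrm L(F)$.
\end{lemma}

\begin{proof}
Let $\pi\in\mathbf P(\mathcal E)$, and let $m$ be the density of $\pi*\gamma_d$. Differentiation gives
\[
\nabla^2\log m(y)=-I+\operatorname{Cov}(\pi_y),\qquad
\pi_y(de)\propto\exp(-|y-e|^2/2)\,\pi(de).
\]
Each one-dimensional projection of $\pi_y$ lies in an interval of length $2b$, so its variance is at most $b^2\le1$. Hence $m$ is log-concave. By Pr\'ekopa's theorem,
\[
\int G_F(u,e)\,\pi(de)=\int F(u,y)\,m(y)\,dy
\]
is log-concave, and therefore quasi-concave, in $u$. It is also u.s.c.\ in $u$, and affine and continuous in $\pi$. Sion's theorem gives the claim.
\end{proof}

\begin{lemma}\label{lem:power}
If $b>0$ and $p=1/(1+b^2)$, then $\mathrm S(F^p)\le\mathrm L(F)^p$.
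\end{lemma}

\begin{proof}
Write $G=G_F$ and $G_p=G_{F^p}$. Both are jointly log-concave by Pr\'ekopa's theorem. Let $L_h=\exp(\langle h,\varsigma\rangle-|h|^2/2)$, so that $G_p(u,e+h)=\E[F(u,e+\varsigma)^pL_h]$. H\"older's inequality and $p/(1-p)=b^{-2}$ give
\begin{equation}\label{eq:harnack}
G_p(u,e+h)\le G(u,e)^p\exp\big(|h|^2/(2b^2)\big).
\end{equation}
Let $0<v<\mathrm S(F^p)$. It suffices to show that $\mathrm L(F)\ge v^{1/p}$. Fix a nonempty finite set $\mathcal E'\subseteq\mathcal E$.

\emph{Step 1: a mixed control.}
The convex hull of the vectors $(G_p(u,e))_{e\in\mathcal E'}$, $u\in U$, meets $[v,\infty)^{\mathcal E'}$. Otherwise a separating hyperplane would give $\mathrm S(F^p)\le v$. So there is a finitely supported probability measure $\mu$ on $U$ with
\[
z_e:=\sum_u\mu(u)G_p(u,e)\ge v\qquad(e\in\mathcal E').
\]
After deleting the points where $G_p(u,\cdot)\equiv0$ and renormalizing, we may assume $G_p>0$ on the support of $\mu$. Let $U_0\subseteq U$ be the convex hull of this support.

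\emph{Step 2: a correlated pair.}
Let $\pi\in\mathbf P(\mathcal E')$ have full support. Draw $\mathsf e$ from $\pi$. Given $\mathsf e=e$, draw $\mathsf u$ from $\mu_e(u)=\mu(u)G_p(u,e)/z_e$. Let $\bar\mu$ be the law of $\mathsf u$, and put
\[
\mathcal I=\E\,\KL(\mu_{\mathsf e}\|\bar\mu)=\E\,\KL(\mu_{\mathsf e}\|\mu)-\KL(\bar\mu\|\mu).
\]
Since $\log(\mu_e/\mu)=\log G_p(\cdot,e)-\log z_e$, we have
\begin{equation}\label{eq:gibbs}
\E\log G_p(\mathsf u,\mathsf e)-\mathcal I\ge\log v .
\end{equation}

\emph{Step 3: removing the correlation.}
Conditionally on $\mathsf u$, couple $\mathsf e$ maximally with a variable $\mathsf e'$ of law $\pi$. Then $\mathsf e'$ is independent of $\mathsf u$, and
\[
\Prb(\mathsf u=u,\ \mathsf e=\mathsf e'=e)=\pi(e)\min\{\mu_e(u),\bar\mu(u)\}.
\]
Summing over $u$ shows that $\Prb(\mathsf e\ne e\mid\mathsf e'=e)$ equals the total variation distance $\mathrm{TV}(\mu_e,\bar\mu)$. Put $\tilde{\mathsf e}=\E[\mathsf e\mid\mathsf e']$. Pinsker's inequality $\mathrm{TV}^2\le\KL/2$ gives
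\begin{equation}\label{eq:pinsker}
\E|\tilde{\mathsf e}-\mathsf e'|^2\le4b^2\,\E\,\mathrm{TV}(\mu_{\mathsf e'},\bar\mu)^2\le2b^2\,\mathcal I .
\end{equation}
By independence, $\E[\mathsf u\mid\mathsf e']$ is a constant $\bar u\in U_0$. Therefore
\[
p\,\E\log G(\bar u,\mathsf e')
\ \ge\ \E\log G_p(\bar u,\tilde{\mathsf e})-\mathcal I
\ \ge\ \E\log G_p(\mathsf u,\mathsf e)-\mathcal I
\ \ge\ \log v .
\]
The first inequality uses~\eqref{eq:harnack} and~\eqref{eq:pinsker}. The second is Jensen's inequality given $\mathsf e'$, and the third is~\eqref{eq:gibbs}.

\emph{Step 4: one control for all disturbances.}
On $U_0\times\mathcal E'$, the function $\log G$ is bounded, and it is concave and u.s.c.\ in $u$. Step~3 shows that
\[
\max_{u\in U_0}\sum_{e\in\mathcal E'}\pi(e)\log G(u,e)\ge p^{-1}\log v
\]
for every $\pi$ of full support. By continuity this holds for all $\pi\in\mathbf P(\mathcal E')$. Sion's theorem gives $u\in U_0$ with $G(u,e)\ge v^{1/p}$ for all $e\in\mathcal E'$. Thus the compact sets $\{u\in U:G(u,e)\ge v^{1/p}\}$, $e\in\mathcal E$, have the finite intersection property. They have a common point, so $\mathrm L(F)\ge v^{1/p}$.
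\end{proof}

For the violation probability we use another transformation. Put $\Gamma=2\sqrt{1+b^2}$ and $T=\Gamma+2b$. Define $j:[0,1]\to\R$ by $j(0)=0$ and
\[
j'(q)=\frac{\phi(0)}{\phi\big(\min\{T,\max\{0,\Phi^{-1}(q)\}\}\big)} .
\]
Then $j$ is convex and increasing, and $j(q)\ge q$. Using $\Phi(-T)\le\phi(T)/T$ and $2\le T\le4b+2$, we obtain
\begin{equation}\label{eq:j}
j(1)\le\tfrac12+\phi(0)(T+1/T)\le1.5+1.6\,b\le(1-\exp(-2))(2+2b).
\end{equation}

\begin{lemma}\label{lem:violation}
Suppose that $F$ is also $\Phi$-concave and that $\mathrm L(F)\ge\Phi(-\Gamma)$. Then some $\pi\in\mathbf P(\mathcal E)$ satisfies
\[
\int\E\,j\big(1-F(u,e+\varsigma)\big)\,\pi(de)\ge j(1-\mathrm L(F))\qquad\text{for all }u\in U .
\]
\end{lemma}

\begin{proof}
We may assume $\mathrm L(F)<1$. Put $g=\Phi^{-1}(1-G_F)$, with values in $[-\infty,\infty]$, and
\[
g^*=\min_{u\in U}\max_{e\in\mathcal E}g(u,e)=\Phi^{-1}(1-\mathrm L(F))\le\Gamma .
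\]
As in Lemma~\ref{lem:dp}, Ehrhard's theorem shows that $g(\cdot,e)$ has a convex epigraph.

Let $J(t)=\Phi(t)$ for $t\le0$ and $J(t)=\frac12+\phi(0)t$ for $t>0$, with $J(-\infty)=0$. This function is convex and increasing, and $J=j\circ\Phi$ on $[-\infty,T]$. The set $U_1=\{u:G_F(u,\cdot)>0\}$ is nonempty and convex. On $U_1\times\mathcal E$, the function $J\circ g$ is finite, convex and l.s.c.\ in $u$, and continuous in $e$. Sion's theorem and compactness of $\mathbf P(\mathcal E)$ give $\pi$ with
\[
\int J(g(u,e))\,\pi(de)\ge J(g^*)=j(1-\mathrm L(F))\qquad(u\in U_1).
\]

Now fix $u\in U$. If $\max_{e\in\mathcal E}g(u,e)\le T$, then $u\in U_1$ and the last inequality reads
\begin{equation}\label{eq:jG}
\int j(1-G_F(u,e))\,\pi(de)\ge j(1-\mathrm L(F)).
\end{equation}
Otherwise $g(u,e)>T-2b\ge g^*$ for every $e\in\mathcal E$, either by~\eqref{eq:shift} or because $g(u,\cdot)\equiv\infty$. Then~\eqref{eq:jG} holds by monotonicity. Finally, Jensen's inequality gives $\E\,j(1-F(u,e+\varsigma))\ge j(1-G_F(u,e))$.
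\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:dp}, each $V_{k+1}^x$ is u.s.c., log-concave, and $\Phi$-concave. If $b\le1$, backward induction with Lemma~\ref{lem:threshold} gives $Y_k=V_k$. This proves (i), and it also proves (ii) and (iii) when $b\le1$.

Let $b>1$ and $p=1/(1+b^2)$. We have $Y_H=V_H^p$. If $Y_{k+1}\le V_{k+1}^p$, then monotonicity of $\mathrm S$ and Lemma~\ref{lem:power} give $Y_k\le V_k^p$. This proves (ii). Bernoulli's inequality then gives
\[
\vL\le1-(1-\vS)^{1+b^2}\le(1+b^2)\vS .
\]

For the other bound in (iii), we show by backward induction that
\begin{equation}\label{eq:ind}
(2+2b)(1-Y_k(x))\ge j(1-V_k(x)).
\end{equation}
If $V_k(x)<\Phi(-\Gamma)$, then $Y_k(x)\le\exp(-p\Gamma^2/2)=\exp(-2)$, and~\eqref{eq:ind} follows from~\eqref{eq:j}. Otherwise $x\in K_k$. For $k=H$ both sides then vanish. For $k<H$, apply Lemma~\ref{lem:violation} to $F=V_{k+1}^x$ and use the resulting $\pi$ in the definition of $\mathrm S(Y_{k+1}^x)$. The induction hypothesis gives~\eqref{eq:ind}. Since $j(q)\ge q$, taking $k=0$ completes the proof. \qed

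\subsection{Proofs of Theorem~\ref{thm:budget} and Corollary~\ref{cor:sharp}}\label{app:budget}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Safety in~\eqref{eq:budget} implies
\begin{equation}\label{eq:sum}
\sum_{k=1}^n|x_1(k)|\le Z .
\end{equation}
Conversely,~\eqref{eq:sum} implies safety if $u_2(k)=\min\{|x_1(k)|,Z\}$. So we may regard~\eqref{eq:sum} as the winning condition.

\emph{Informed adversary.}
Let $\epsilon_k\in\{-1,1\}$ be the sign of $u_1(k)$, with $\epsilon_k=1$ at zero, and let $w(k)=b\epsilon_k$. Then $|x_1(k+1)|\ge b+\epsilon_k\varsigma(k)$. The variables $\epsilon_k\varsigma(k)$ are independent standard Gaussians, so $\vL\ge\Phi(g)$.

\emph{The randomized controller.}
Put
\[
\xi_k=|x_1(k)|-b,\qquad S_k=(g+1/b)\sqrt n+\sum_{i=1}^k\xi_i,\qquad \tau_k=n-k+nb^{-6}.
\]
Player~I loses exactly when $S_n>\sqrt n/b$. If $S_k\le0$, Player~I chooses $u_1(k)=0$. Otherwise it chooses $u_1(k)=\pm(b-\sqrt b)$ with equal probabilities. Fix any uninformed adversary.

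We track the potential $Q(\tau_k,S_k)$, where $Q(\tau,z)=\Psi_r(z/\sqrt\tau)$. Let $\sigma(t)=1$ for $t\le0$ and $\sigma(t)=r$ for $t>0$. Then
\[
\Psi_r'(t)=\frac{2}{1+r}\,\phi\Big(\frac{t}{\sigma(t)}\Big),\qquad
\Psi_r''(t)=-\frac{t\,\Psi_r'(t)}{\sigma(t)^2},\qquad
Q_\tau=\tfrac12\sigma(z)^2Q_{zz}.
\]
The functions $t\Psi_r'(t)$ and $t^2\Psi_r''(t)$ are bounded, and $\Psi_r''$ is Lipschitz, all with absolute constants. For $\tau\ge1$ and a variable $\xi$ with $\E|\xi|^3=O(b^3)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E Q(\tau,z+\xi)-Q(\tau+1,z)=M+O(b^3\tau^{-3/2}),
\end{equation}
where $M=Q_z\,\E\xi+\frac12Q_{zz}\,(\E\xi^2-\sigma(z)^2)$, with derivatives taken at $(\tau,z)$.

\emph{One step.}
Condition on the past and on $w=w(k)$. Take $z=S_k$, $\tau=\tau_{k+1}\ge b^{10}$, and $\xi=\xi_{k+1}$. We claim that the left side of~\eqref{eq:taylor} is at most $\exp(-b/2)+O(b^3\tau^{-3/2})$. We use $0\le Q_z\le1$ and the elementary bounds
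\begin{equation}\label{eq:abs}
|y|\le\E|y+\varsigma|\le|y|+\exp(-y^2/2).
\end{equation}

Suppose first that $z\le0$. The function $Q$ increases in $z$, and $|w+\varsigma|$ is stochastically increasing in $|w|$. So we may take $w=b$. Then $\E\xi\le\exp(-b/2)$ and $\E\xi^2\le1$. As $Q_{zz}\ge0$, we get $M\le\exp(-b/2)$.

Suppose next that $z>0$, so that $Q_{zz}\le0$. The mean $\E\xi$ is convex and even in $w$. Evaluating it at $w=b$ with~\eqref{eq:abs} gives $\E\xi\le\exp(-b/2)$. There are two cases.
\begin{itemize}
\item If $|w|\ge b-\sqrt b$, the two conditional means of $\xi$ given $u_1(k)$ differ by at least $2(b-\sqrt b)-1\ge2r$. Hence $\E\xi^2\ge r^2$ and $M\le\exp(-b/2)$.
\item If $|w|<b-\sqrt b$, then~\eqref{eq:abs} gives $\E\xi\le1-\sqrt b\le-1$. With $t=z/\sqrt\tau$,
\[
M\le-Q_z+\tfrac12r^2|Q_{zz}|=\frac{\Psi_r'(t)}{\sqrt\tau}\Big(\frac{t}{2\sqrt\tau}-1\Big).
\]
This is nonpositive unless $t>2\sqrt\tau$. In that case $t/r\ge b^4$, so $M\le t\Psi_r'(t)\le\exp(-b/2)$.
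\end{itemize}
This proves the claim.

\emph{Summation.}
The sum of the one-step bounds is at most
\[
n\exp(-b/2)+O(b^3\tau_n^{-1/2})=O(b^{-2}).
\]
Since $S_0/\sqrt{\tau_0}=g+O(1/b)$ and $\Psi_r'=O(1/b)$, we obtain $\E Q(\tau_n,S_n)\le\Psi_r(g)+O(b^{-2})$. When Player~I loses, $S_n/\sqrt{\tau_n}>b^2$ and therefore $Q(\tau_n,S_n)\ge1-2\Phi(-b)$. The losing probability is thus at most $\Psi_r(g)+O(b^{-2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bounds and the case $b\le1$ follow from Theorem~\ref{thm:main}. For $b>1$, the running example has $0<\sL<\sS<1$, so both constants exceed $1$.

Theorem~\ref{thm:budget} with $g=0$ gives $\vL\ge1/2$ and $\vS\le(1+o(1))/b$. This proves the lower bound on $\varrho(b)$.

With $g=tb$ for a fixed $t>0$, it gives $\sL\le\exp(-t^2b^2/2)$ and $\sS\ge2\Phi(-t)-o(1)$. Hence
\[
\liminf_{b\to\infty}\frac{\kappa(b)}{b^2}\ge\frac{t^2/2}{-\log(2\Phi(-t))}.
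\]
The right side tends to $1$ as $t\to\infty$.
\end{proof}

\section{Proof of Statements: Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Fix $u_0\in U$ and put $\alpha_u=R^+B(u-u_0)$. Let $\Theta$ be the convex hull of all vectors $\alpha_u+e_w$. Its diameter is at most $2a+2b\le1$.

We now regard $V_k$ as a function of $(x(0),\dots,x(k))$. Set $V_H=\mathbf 1_\Omega$ and $V_k=\max_u\min_wG(\alpha_u+e_w)$, where
\[
G(\theta)=\E\,V_{k+1}\big(x(0),\dots,x(k),\,f(x(k))+Bu_0+Dw_0+R(\theta+\varsigma)\big).
\]
The function $G$ is Borel in the states and Lipschitz in $\theta$. So the optimizations below, which are over compact sets, have Borel values and Borel selectors. As in Lemma~\ref{lem:dp}, $\sL=V_0$.

\emph{Curvature.}
Let $\sigma_k$ be the least standard deviation of the integrand of $G(\theta)$ over $\theta\in\Theta$, and let $\theta_0$ attain it. Let $X$ be the centered integrand at $\theta_0$. With $L_h$ as in Lemma~\ref{lem:power}, we have $G(\theta_0+h)-G(\theta_0)=\E[XL_h]$. For a unit vector $v$, $|h|\le1$, and $t=\langle v,h\rangle$,
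\[
\E(\partial_v^2L_h)^2=\exp(|h|^2)\,(t^4+4t^2+2)\le7\exp(1)<(9/2)^2 .
\]
By the Cauchy--Schwarz inequality, $\|\nabla^2G\|\le\frac92\sigma_k$ on $\Theta$.

\emph{One step.}
Write $G(u,w)=G(\alpha_u+e_w)$ and $\eta=18\,a\min(a,b)$. We claim that
\begin{equation}\label{eq:onestep}
\min_{\pi\in\mathbf P(W)}\max_{u\in U}\int G(u,w)\,\pi(dw)\le V_k+\eta\sigma_k .
\end{equation}

For $b\le a$, let $u^*$ attain $V_k$ and let $w^*$ be a best reply to it. For any $u$, with best reply $w$, we have $G(u,w)\le V_k=G(u^*,w^*)\le G(u^*,w)$. Consequently,
\begin{align*}
G(u,w^*)-V_k&\le G(u,w^*)-G(u,w)-G(u^*,w^*)+G(u^*,w)\\
&\le(2a)(2b)\tfrac92\sigma_k .
\end{align*}
The point mass at $w^*$ gives~\eqref{eq:onestep}.

For $a<b$, replace $G(u,w)$ by its linearization in $u$ at $u_0$. The error is at most $\frac12(2a)^2\frac92\sigma_k=9a^2\sigma_k$. The new payoff is affine on the convex set $U$, so its two values agree by Sion's theorem. Accounting for the error twice gives~\eqref{eq:onestep}.

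\emph{Summation.}
Let Player~II use a minimizer in~\eqref{eq:onestep} at each time. This is an uninformed strategy. Against any strategy of Player~I, given the past, the increment $V_{k+1}-V_k$ has mean at most $\eta\sigma_k$ and variance at least $\sigma_k^2$. Since $0\le V_k\le1$,
\[
\E(1-V_{k+1})^2\ge\E(1-V_k)^2-2\eta\,\E\sigma_k+\E\sigma_k^2 .
\]
Put $\Sigma^2=\sum_{k<H}\E\sigma_k^2$ and $\beta=\eta\sqrt H$. Summing and using $\sum_k\E\sigma_k\le\sqrt H\,\Sigma$ gives $\Sigma^2\le1+2\beta\Sigma$, so $\Sigma\le1+2\beta$. Therefore
\[
\Prb(\Omega)-\sL\le\eta\sum_{k<H}\E\sigma_k\le\beta(1+2\beta).
\]
This is at most $2\beta$ if $\beta\le1/2$. For $\beta>1/2$, the bound $\sS-\sL\le2\beta$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Let $N$ count the times $k\in\{1,\dots,H\}$ with $|x(k)|\ge1$. For an integer $1\le m\le H$, the property $N\ge m$ is recognized by a DFA with two letters and $m+1$ states.

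Given the inputs, a step is counted with probability $q(u+w)$, where $q(z)=\Phi(z-1)+\Phi(-z-1)$. The function $q$ is even and increasing in $|z|$. For $|z|\le1/2$,
\[
q''(z)=(1-z)\phi(1-z)+(1+z)\phi(1+z)\ge1/3 .
\]
An informed adversary can keep the counting probability at most $p_0=q(\max\{a-b,0\})$ at every step. Against an uninformed adversary, choosing $u=\pm a$ with equal probabilities gives
\[
\tfrac12\big(q(a+w)+q(a-w)\big)\ge q(a)=:p_1 .
\]
Both $p_0$ and $p_1$ lie in $[0.3,0.4]$, and
\[
p_1-p_0\ge\tfrac16\big(a^2-\max\{a-b,0\}^2\big)\ge\tfrac16\,a\min(a,b).
\]

Let $b_m(p)=\Prb(\mathrm{Bin}(H,p)\ge m)$. Step-by-step stochastic domination gives $\sL\le b_m(p_0)$ and $\sS\ge b_m(p_1)$. Choose $m=1+\lfloor(H-1)p_0\rfloor$. By Stirling's formula, there is an absolute $c'>0$ such that
\[
b_m'(p)=H\,\Prb\big(\mathrm{Bin}(H-1,p)=m-1\big)\ge c'\sqrt H
\]
for $p_0\le p\le\min\{p_1,p_0+H^{-1/2}\}$. Integrating over this interval proves the lower bound. For the last assertion, choose $m=\lceil H(p_0+p_1)/2\rceil$ and apply the law of large numbers.
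\end{proof}

\end{document}
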